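\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The optimal constant in the spectral norm bound for\\ long products of random Fourier-Walsh matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Davis, Drusvyatskiy and Fazel bounded the norm of $\E[A_1^\top(A_2A_2^\top)\cdots(A_mA_m^\top)A_{m+1}]$, for normalized random Fourier-Walsh matrices $A_i$, up to a constant that depends on the length $m$. For each fixed degree bound $p\ge1$, we show that the best constant valid for all dimensions $d$ and sample sizes $n$ is $\big((c_p+o(1))\,m^{p/(p+1)}\big)^m$ as $m\to\infty$, with $c_p$ explicit. For given $m,n,d$, we find the $m$-th root of the best constant up to a factor depending only on $p$. When $p\geq2$, $d^p\le n=O(d^p)$ and $m,d\to\infty$, we find it up to a factor $1+o(1)$, and show that it leaves its Marchenko--Pastur value at a critical length proportional to $d$.
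\end{abstract}

\section{Introduction}
Products of Fourier-Walsh matrices appear whenever the inverse of a kernel matrix on the hypercube is expanded in a power series. This paper asks how long such a product can be before its expectation goes out of control. Let $x^{(1)},\ldots,x^{(n)}$ be independent uniform points of $\{-1,1\}^d$, and write $x^S=\prod_{a\in S}x_a$. The Fourier-Walsh matrix $X_\S$ of a family $\S\subseteq2^{[d]}$ has entries $(x^{(i)})^S$, where $i\in[n]$ and $S\in\S$. Fix an integer $p\ge1$. For $m\geq2$ and $d\ge p$, we call
$$M=A_1^\top\big(A_2A_2^\top\big)\cdots\big(A_mA_m^\top\big)A_{m+1},\qquad A_i=X_{\S_i}\mathsf{Diag}(w^{(i)}),$$
an \emph{admissible product} if the nonempty families $\S_i$ and the weights satisfy three conditions:
\begin{enumerate}
\item {\bf (degree bound)} every set in $\S_i$ has size at most $p_i$, for an integer $0\le p_i\le p$;
\item {\bf (trivial intersection)} any two of the families are equal or disjoint;
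\item {\bf (small weights)} all entries of $w^{(i)}$ lie in $(0,\,n^{-1/2}\wedge d^{-p_i/2}]$.
\end{enumerate}
Zhu, Davis, Drusvyatskiy and Fazel \cite[Theorem 1]{ZDDF} proved the estimate
\begin{equation}\label{eq:source}
\|\E M\|\le\Gamma\cdot d^{p_j}\,\|w^{(1)}\|_\infty\|w^{(m+1)}\|_\infty\qquad\text{for every $j$ with }\S_j\notin\{\S_1,\S_{m+1}\},
\end{equation}
with $\Gamma$ independent of $n$ and $d$. They allow a constant factor in the third condition, which only multiplies $\Gamma$ by a geometric factor. They regard $m$ as fixed, and their proof sums over $m^{(2-o(1))m}$ pairs of set partitions.

To sum a series term by term, one would like \eqref{eq:source} with $\Gamma=C^m$. This is the natural guess, since each factor typically has bounded norm. To see why it fails, consider the product
\begin{equation}\label{eq:example}
M_\star=A^\top\Big(\tfrac1n\mathbf 1\mathbf 1^\top\Big)\big(AA^\top\big)^{m-2}A,\qquad A=(n\vee d^p)^{-1/2}X_{\binom{[d]}p}.
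\end{equation}
It is admissible, with $\S_2=\{\emptyset\}$ and $p_2=0$. Take $n=d^p$. With probability $2^{-d(L-1)}$ the first $L$ samples coincide, and then $\|AA^\top\|$ is at least of order $L$. The choice $L\approx m/d$ costs a factor of only $2^{-m}$ and gains roughly $(m/d)^m$. Since $L\le d^p$, the gain is largest when $m\approx d^{p+1}$.

Our main theorem shows that this mechanism has the right order for all parameters, and it identifies the exact constant. Let $\Gamma_p(m,n,d)$ be the least $\Gamma$ for which \eqref{eq:source} holds for all admissible products with the given $m,n,d$. Define
$$h(q)=\frac{1+q}2\log(1+q)+\frac{1-q}2\log(1-q),\qquad \kappa_r=\min_{0<q\le1}\frac{h(q)}{q^{2r}}\quad(r\geq2).$$

\begin{theorem}[Main result]\label{thm:main}
Fix an integer $p\ge1$.
\begin{enumerate}
\item {\bf (order of growth)} There are constants $c,C>0$, depending only on $p$, such that for all $m\ge2$, $n\geq1$ and $d\ge p$,
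$$c\,\Psi\le\Gamma_p(m,n,d)^{1/m}\le C\,\Psi,\qquad\text{where}\quad\Psi=1+\frac{d^p}{n\vee d^p}\Big(\frac md\wedge n\Big).$$
\item {\bf (optimal constant)} As $m\to\infty$,
$$\sup_{n\geq1,\,d\geq p}\Gamma_p(m,n,d)^{1/m}=\frac{1+o(1)}{p!}\left(\frac{p\,m}{e\,(p+1)\,\kappa_{p+1}}\right)^{p/(p+1)}.$$
The product $M_\star$ attains this value for suitable $d\asymp m^{1/(p+1)}$ and $n=d^p$.
\end{enumerate}
\end{theorem}

The second part determines the best constant in \eqref{eq:source} up to a factor $e^{o(m)}$. For $p=1$, numerically $\kappa_2\approx0.689$, and the $m$-th root of the constant is about $0.517\sqrt m$. Exactly coinciding samples, which correspond to $q=1$, are never quite optimal, because $h'(1)=\infty$. The extremal event is that all samples have the same correlation $q<1$ with one vertex of the cube.

The first part says exactly when the geometric bound is available. If $n\ge d^p$ and $d\to\infty$, then $\Gamma_p\le e^{O(m)}$ if and only if $m=O(n/d^{p-1})$. For $n=d^p$ this means $m=O(d)$. Smaller weights do not remove the obstruction. Multiplying all weights by a small constant makes every factor of $M_\star$ a strict contraction with high probability, and yet $\|\E M_\star\|\ge2^m$ once $m/d$ and $d$ exceed a large constant.

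In Theorem~\ref{thm:sharp} we assume $p\geq2$, $n\geq d^p$ and $n/\binom dp\to\alpha<\infty$, and compute $\Gamma_p^{1/m}$ up to a factor $1+o(1)$ as $m,d\to\infty$. It stays at the Marchenko--Pastur value $(1+\alpha^{-1/2})^2$ until a critical length $t_cd$, and is strictly larger afterwards. By contrast, the $m$-th moment of the top eigenvalue of a Gaussian Wishart matrix of the same shape stays at this value for all $m=o(d^p)$.

\subsection{Related literature}
The closest work is \cite{ZDDF}, whose authors go on to study kernel regression on the hypercube in \cite{ZDDF2}. We know of no earlier result on the dependence of \eqref{eq:source} on $m$. Our proofs do not use \eqref{eq:source}, but they share with \cite{ZDDF} the observation that every term in the expansion of $\E M$ is nonnegative.

The typical spectrum of a Fourier-Walsh matrix is well understood. Marchenko--Pastur laws for random tensors and polynomial kernels appear in \cite{Yaskov,LuYau}, and Kogan, Nandy and Huang \cite{KNH} proved convergence of the extreme eigenvalues. Long products are governed by exponentially rare events, which these results do not describe. Our bound on the typical norm, Lemma~\ref{lem:barrier}, uses the barrier method of \cite{BSS,SV} and the regularity shifts of Chafa\"i and Tikhomirov \cite{CT}. The outlier formula it leads to is the familiar one for finite-rank perturbations \cite{BGN}.

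For independent sign entries, large deviations of the top eigenvalue were found by Guionnet and Husson \cite{GH}. The idea that a small part of a matrix can carry a whole deviation comes from the work of Bordenave and Caputo \cite{BC} and Augeri \cite{Augeri} on heavier-tailed entries. Our low-rank approximation of a polynomial is in the spirit of Frieze and Kannan \cite{FK}. Sharp exponents for the moments of a single polynomial on the cube were obtained by Kirshner and Samorodnitsky \cite{KS}.

\smallskip
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:prelim} develops the tools. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Section~\ref{sec:sharp} states and proves Theorem~\ref{thm:sharp}.

\section{Notation}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L_r}=(\E|Y|^r)^{1/r}$. Constants may depend on $p$. We abbreviate $\Gamma=\Gamma_p(m,n,d)$, $D=n\vee d^p$ and $\bar x=x/\sqrt d$. The point $x^{\oplus a}$ is $x$ with its $a$-th sign flipped, and $|\nabla f(x)|^2=\sum_a(f(x)-f(x^{\oplus a}))^2$. The Fourier-Walsh matrix of all sets of size at most $k$ is $X_{\le k}$; it has at most $2d^k$ columns.

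The symbol $\F$ denotes either the family of all sets of size exactly $p$ or the family of all sets of size at most $p$. \emph{Unless we say otherwise, statements involving $\F$ hold for both choices.} Put $N=|\F|=(1+O(1/d))\,d^p/p!$ and
$$\phi(x)=N^{-1/2}(x^S)_{S\in\F},\qquad f_u(x)=\langle u,\phi(x)\rangle,\qquad W=\sum_{i=1}^n\phi(x^{(i)})\phi(x^{(i)})^\top,\qquad\lambda=\|W\|.$$
Thus $\lambda=\|X_\F\|^2/N=\max_{\|u\|=1}\sum_if_u(x^{(i)})^2\le n$. Directly from the definition,
\begin{equation}\label{eq:phi}
\|\phi(x)\|=1,\qquad\E[\phi\phi^\top]=I/N,\qquad\langle\phi(x),\phi(y)\rangle=\langle\bar x,\bar y\rangle^p+O(1/d).
\end{equation}
By symmetry, each coordinate lies in at most $pN/d$ sets of $\F$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:grad}
|\nabla f_u(x)|^2=\frac4N\sum_a\Big(\sum_{S\ni a}u_Sx^S\Big)^2\le\frac{4p^2}d\|u\|^2.
\end{equation}
For a probability measure $\mu$ on $\{-1,1\}^L$, we set $\KL(\mu)=\sum_\sigma\mu(\sigma)\log(2^L\mu(\sigma))$. If $L=1$ and $\mu$ has mean $q$, this equals $h(q)$.

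\section{Preliminary results}\label{sec:prelim}
We use three standard facts about the uniform measure on a cube.
\begin{itemize}
\item[(B)] {\bf Bonami's inequality} \cite[Theorem 9.21]{OD}. If $f$ has degree at most $k$ and $r\ge2$, then $\|f\|_{L_r}\le(r-1)^{k/2}\|f\|_{L_2}$.
\item[(C)] {\bf Concentration} \cite[Theorem 5.3]{BLM}. If $\sum_a(G(x)-G(x^{\oplus a}))_+^2\le\nu$ for all $x$, then $\P(G>\E G+t)\le e^{-t^2/\nu}$ for $t>0$. Hence $\|G\|_{L_r}\le\E G+C\sqrt{\nu r}$ for $r\geq1$ when $G\geq0$. The hypothesis holds if $G$ is a maximum of functions $f$ that satisfy $|\nabla f|^2\le\nu$ everywhere.
\item[(T)] {\bf Types} \cite[Section 2.1]{DZ}. The empirical measure of $d$ independent uniform points of $\{-1,1\}^L$ takes at most $(d+1)^{2^L}$ values. Each such value $\mu$ has probability between $(d+1)^{-2^L}e^{-d\,\KL(\mu)}$ and $e^{-d\,\KL(\mu)}$.
\end{itemize}

The first proposition reduces the problem to moments of operator norms. With $A$ as in \eqref{eq:example}, define
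$$K=AA^\top,\qquad Z=\max_{0\le k\le p}\frac{\|X_{\le k}\|^2}{n\vee d^k}.$$
Then $Z\ge1$, and $\|A_r\|^2\le Z$ for every factor of an admissible product.

\begin{proposition}[Reduction to moments]\label{prop:reduce}
We have $\Gamma\geq1$ and
\begin{align}
\Gamma&\le2\cdot49^p\,m^6\,\|Z\|_{L_{8m}}^m,\label{eq:up1}\\
\Gamma&\le2nd^p\,\E Z^m,\label{eq:up2}\\
\Gamma&\ge D\,\|\E M_\star\|\ge\tbinom dp^{-1}\E\tr K^{m-1}\ge(nd^p)^{-1}\E\|K\|^m.\label{eq:low}
\end{align}
\end{proposition}

\begin{proof}
Take the end families to be $\{\{1\}\}$, with weight $w$, and all other families to be $\{\emptyset\}$, with weight $n^{-1/2}$. Then $M=w^2(\sum_ix_1^{(i)})^2/n$ has mean $w^2$, so $\Gamma\geq1$.

For \eqref{eq:low}, note that $\tr M_\star=\mathbf 1^\top K^{m-1}\mathbf 1/n$. Each entry of $K^{m-1}$ is a nonnegative combination of monomials in the samples, so it has nonnegative expectation. Hence $\binom dp\|\E M_\star\|\geq\E\tr M_\star\ge\E\tr K^{m-1}/n$. Now use $D\ge n$ and $\|K\|\le n$. The bound \eqref{eq:up2} follows from $\|M\|\le\|A_1\|\|A_{m+1}\|Z^{m-1}$ and $\|X_{\le p}\|^2\le2nd^p$.

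It remains to prove \eqref{eq:up1}. Write $K_r=A_rA_r^\top$, $c_S=((x^{(i)})^S)_{i\in[n]}$ and $\rho=\|Z\|_{L_{8m}}$.

\begin{claim}\label{claim:deloc}
If $B_1,\ldots,B_k\in\{K_2,\ldots,K_m\}$ and $0\le k<m$, then $\|(B_1\cdots B_kc_S)_i\|_{L_4}\le7^{p/2}m\rho^k$ for all $S$ and $i$.
\end{claim}

Let primes denote deletion of sample $i$. Expand the entry as a sum over paths starting at $i$, and split each path at its last visit to $i$. This gives
$$(B_1\cdots B_kc_S)_i=\sum_{t=0}^k(B_1\cdots B_t)_{ii}\,Y_t,$$
where $Y_k=(c_S)_i$, and for $t<k$ we have $Y_t=\sum_{l\ne i}(B_{t+1})_{il}\,y_l$ with $y=B'_{t+2}\cdots B'_kc'_S$. Condition on all samples except $x^{(i)}$, and put $Z'=1\vee\max_r\|K_r'\|\le Z$. If $B_{t+1}=K_r$, then $Y_t$ is a polynomial of degree at most $p$ in $x^{(i)}$, with coefficients $w^{(r)}_T((A_r')^\top y)_T$. Their squares sum to at most $n^{-1}Z'\|y\|^2\le(Z')^{2(k-t)}$. By (B), we get $\|Y_t\|_{L_8}\le7^{p/2}\rho^{k-t}$. Since $\|(B_1\cdots B_t)_{ii}\|_{L_8}\le\rho^t$, the claim follows from H\"older's inequality.

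Multiplying all samples coordinatewise by a fixed sign vector $\sigma$ preserves their law and multiplies $M_{S,S'}$ by $\sigma^S\sigma^{S'}$. So $\E M_{S,S'}=0$ unless $S=S'$. It thus suffices to bound, for $S\in\S_1\cap\S_{m+1}$, the quantity
$$\E[c_S^\top K_2\cdots K_mc_S]=\sum_{i_1,\ldots,i_m}\E\big[(c_S)_{i_1}(K_2)_{i_1i_2}\cdots(K_m)_{i_{m-1}i_m}(c_S)_{i_m}\big].$$
Every summand is nonnegative. Suppose that $\{i_1,\ldots,i_{j-1}\}$ and $\{i_j,\ldots,i_m\}$ are disjoint. Multiplying only the samples in the first set by $\sigma$ multiplies the contribution of each $T\in\S_j$ by $\sigma^S\sigma^T$. Since $S\notin\S_j$, the summand vanishes. So a nonzero summand has $i_r=i_s$ for some $r<j\le s$. For fixed $r$ and $s$, the summands with $i_r=i_s$ add up to
$$\sum_{i=1}^n\sum_{T\in\S_j}(w^{(j)}_T)^2\,\E\big[(K_r\cdots K_2c_S)_i\,(K_{r+1}\cdots K_{j-1}c_T)_i\,(K_s\cdots K_{j+1}c_T)_i\,(K_{s+1}\cdots K_mc_S)_i\big].$$
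The four products contain $m-2$ matrices in total. By Claim~\ref{claim:deloc}, the expectation is at most $49^pm^4\rho^{m-2}$. Finally, $n\|w^{(j)}\|^2\le2d^{p_j}$, and there are at most $m^2$ pairs $(r,s)$.
\end{proof}

The next lemma controls the typical size of $W$, also after a finite-rank perturbation. Its proof is in Appendix~\ref{app:barrier}.

\begin{lemma}[Typical norm]\label{lem:barrier}
Fix $L\geq0$, $\eps>0$ and $s>1$. For all sufficiently large $d$, all $n$, and all deterministic $B\succeq0$ of rank at most $L$ with $\|B\|\le s-\eps$, we have
$$\E\|B+W\|\le s+\eps+\frac nN\Big(\frac s{s-1}+\eps\Big).$$
\end{lemma}

\begin{corollary}[Moments of the norm]\label{cor:moments}
For all $n\geq1$, $d\ge p$ and $r\ge1$,
$$\E\lambda\le C(1+n/N)\qquad\text{and}\qquad\|\lambda\|_{L_r}^{1/2}\le\E\sqrt\lambda+C\sqrt{r/d}.$$
\end{corollary}
\begin{proof}
The first bound is Lemma~\ref{lem:barrier} with $B=0$ when $d$ is large, and it follows from $\lambda\le n$ when $d$ is bounded. For the second, $\sqrt\lambda$ is the maximum of $\sum_iv_if_u(x^{(i)})$ over unit vectors $u,v$. By \eqref{eq:grad}, fact (C) applies with $\nu=4p^2/d$.
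\end{proof}

To obtain exact constants, we must isolate the samples responsible for a large norm. For a unit vector $u\in\R^\F$, let $\T$ be the symmetric $p$-linear form on $\R^d$ with entries $u_{\{a_1,\ldots,a_p\}}/\sqrt{p!}$ at distinct indices and zero elsewhere. Then $\|\T\|_F\le1$. The degree-$p$ part of $f_u$ is $c_d\T(\bar x,\ldots,\bar x)$, where $c_d=(d^p/(p!N))^{1/2}=1+O(1/d)$. The remaining part involves $O(d^{p-1})$ sets, so, uniformly in $u$ and $x$,
\begin{equation}\label{eq:tensor}
f_u(x)=\T(\bar x,\ldots,\bar x)+O(d^{-1/2}),\qquad|f_u(x)|\le g_u(x)+O(d^{-1/2}),
\end{equation}
where $g_u(x):=\|\T(\bar x,\cdot,\ldots,\cdot)\|_F$ measures how well $x$ is aligned with $u$. Given $\eps\in(0,\frac12)$, put
$$\eta=\eps e^{-1/\eps},\qquad\chi(s)=1\wedge\big(\eps\log(\eps/s)\big)_+,\qquad\tilde f_u=f_u\cdot\chi(g_u).$$
Thus $\tilde f_u=f_u$ where $g_u\le\eta$, and $\tilde f_u=0$ where $g_u\ge\eps$. For $J\subseteq[n]$, define
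$$G_J=\max_{\|u\|=1}\Big(\sum_{i\in J}f_u(x^{(i)})^2+\sum_{i\notin J}\tilde f_u(x^{(i)})^2\Big)^{1/2}\le\sqrt\lambda.$$

\begin{lemma}[Removing aligned samples]\label{lem:cutoff}
Fix $\eps$ and let $d$ be large. Then $|\tilde f_u|\le2\eps$ for all unit $u$. If $p\ge2$, then also $|\nabla\tilde f_u|\le5p\eps/\sqrt d$. In that case {\rm(C)} applies to $G_J$, conditionally on the samples in $J$, with $\nu=25p^2\eps^2/d$.
\end{lemma}
\begin{proof}
The first assertion follows from \eqref{eq:tensor}. Let $p\geq2$ and drop the subscript $u$. Flipping $x_a$ changes $g$ by at most $2d^{-1/2}\|\T(e_a,\cdot,\ldots,\cdot)\|_F$, so $|\nabla g|\le2/\sqrt d$. Since $\T$ vanishes at repeated indices, the flip changes $\T(\bar x,\ldots,\bar x)$ by $\pm2pd^{-1/2}\T(\bar x,\ldots,\bar x,e_a)$. Moreover $\|\T(\bar x,\ldots,\bar x,\cdot)\|\le g(x)$, because $p\ge2$. The computation in \eqref{eq:grad} shows that the lower-degree part of $f$ has gradient $O(1/d)$. Hence
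$$\sqrt d\,|\nabla f(x)|\le2p\,g(x)+O(d^{-1/2}).$$
If $g(x)>\eps+2/\sqrt d$, then $\tilde f$ vanishes at $x$ and at all its neighbors. Otherwise $|\nabla f(x)|\le3p\eps/\sqrt d$, and for $x'=x^{\oplus a}$ we write
$$\tilde f(x)-\tilde f(x')=(f(x)-f(x'))\,\chi(g(x'))+f(x)\,\big(\chi(g(x))-\chi(g(x'))\big).$$
The derivative of $\chi$ is supported on $[\eta,\eps]$, where $|\chi'(s)|=\eps/s$. For any $s\ge\eta$ between $g(x)$ and $g(x')$, \eqref{eq:tensor} gives $|f(x)|\le s+O(d^{-1/2})\le2s$. So the second term is at most $2\eps|g(x)-g(x')|$ in absolute value. Altogether $|\nabla\tilde f(x)|\le(3p+4)\eps/\sqrt d\le5p\eps/\sqrt d$. For the last assertion, write $G_J$ as a maximum of linear combinations with unit coefficient vectors, as in Corollary~\ref{cor:moments}.
\end{proof}

We can now compute the very high moments of $\lambda$. The answer is
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{0\le L\le n,\;0\le q\le1}L\,q^{2p}\exp\Big(-\frac{L\,d\,h(q)}m\Big),
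\end{equation}
where $L$ is real. It corresponds to $L$ samples that each have correlation $q$ with a fixed vertex. Taking $q=1$ and $L=(m/d)\wedge n$ shows that $\Lambda\ge\frac12((m/d)\wedge n)$.

\begin{proposition}[Very high moments]\label{prop:high}
Suppose that $d\to\infty$, $n\asymp d^p$ and $m/d\to\infty$. If $p=1$, suppose also that $nd=O(m)$. Then $\|\lambda\|_{L_m}=(1+o(1))\Lambda$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} Let $(L,q)$ attain the maximum. Then $L\geq\Lambda\to\infty$. Also $Ldh(q)\le m$, since otherwise decreasing $L$ would increase the objective. We check that $q$ is bounded away from zero. If $p=1$, this follows from $\Lambda\le nq^2$ and $\Lambda\asymp n$. If $p\ge2$, the inequality $h(q)\geq q^2/2$ gives $\Lambda\le((m/d)\wedge n)\,q^2$, so $q^2\geq1/2$. In particular $Ld=O(m)$.

Consider the event that each of the first $\lfloor L\rfloor$ samples has coordinate average equal to a fixed attainable value within $1/d$ of $q$. By (T) and the uniform continuity of $h$, it has probability at least $e^{-Ldh(q)-o(m)}$. On this event, testing with $u=\phi(\mathbf 1)$ and using \eqref{eq:phi} gives $\lambda\ge(1-o(1))Lq^{2p}$. Hence $\|\lambda\|_{L_m}\geq(1-o(1))\Lambda$.

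\smallskip
\emph{Upper bound: unaligned samples.} Fix $\eps\in(0,\frac12)$. By the triangle inequality,
\begin{equation}\label{eq:split}
\sqrt\lambda\le G_\emptyset+\sqrt\Sigma,\qquad\text{where}\quad\Sigma=\max_{\|u\|=1}\sum_{i:\,g_u(x^{(i)})>\eta}f_u(x^{(i)})^2.
\end{equation}
Lemma~\ref{lem:cutoff} gives $G_\emptyset\le2\eps\sqrt n$. For $p\geq2$, together with Corollary~\ref{cor:moments}, it also gives $\|G_\emptyset\|_{L_{2m}}\le O(1)+C\eps\sqrt{m/d}$. In all cases $\|G_\emptyset\|_{L_{2m}}\le(C\eps+o(1))\sqrt\Lambda$, with $C$ independent of $\eps$.

\smallskip
\emph{Upper bound: aligned samples.} Fix a small $\delta>0$ and a $\delta$-net $\mathcal N$ of the unit sphere of $\R^d$, of size at most $(3/\delta)^d$. Given $u$, let $P$ project onto the right singular vectors of the map $y\mapsto\T(y,\cdot,\ldots,\cdot)$ whose singular values exceed $\delta$. Then $P$ has rank at most $\delta^{-2}$. Replacing $\bar x$ by $P\bar x$ in one argument at a time gives
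$$g_u(x)\le\|P\bar x\|+\delta,\qquad|\T(\bar x,\ldots,\bar x)|\le\|P\bar x\|^p+p\delta.$$
Take a $\delta$-net of the unit sphere in the range of $P$, and round it to $\mathcal N$. This produces a nonempty set $\V\subseteq\mathcal N$, of size at most $k=k(\delta)$, such that
$$\|P\bar x\|\le y_\V(x)+2\delta\quad\text{for all }x,\qquad\text{where}\quad y_\V(x)=\max_{v\in\V}\langle v,\bar x\rangle_+.$$
(If $P=0$, any singleton will do.) Choose $\delta$ so small that, for large $d$, the inequality $g_u(x)>\eta$ implies both $y_\V(x)\geq\eta/2$ and $|f_u(x)|\le(1+\eps)y_\V(x)^p$. Let $\hat y_\V$ equal $y_\V$ where $y_\V\ge\eta/2$, and zero elsewhere. Then
\begin{equation}\label{eq:Sigma}
\Sigma\le(1+\eps)^2\max_\V\sum_{i=1}^n\hat y_\V(x^{(i)})^{2p},
\end{equation}
where $\V$ ranges over a deterministic collection of $e^{O(d)}$ sets.

For a unit vector $v$, concavity of $s\mapsto\log\cosh\sqrt s$ gives $\E e^{\beta d\langle v,\bar x\rangle}\le(\cosh\beta)^d$. Chernoff's bound then yields $\P(\langle v,\bar x\rangle\ge s)\le e^{-dh(s)}$ for $s\in[0,1]$. Thus $\xi=d\,h(\hat y_\V(x))$ satisfies $\P(\xi\geq t)\le ke^{-t}$, and it is either zero or at least $t_0=d\,h(\eta/2)$. Integrating the tail, we obtain
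\begin{equation}\label{eq:mgf}
\E e^{(1-\eps)\xi}\le1+(k/\eps)e^{-\eps t_0}=1+o(1/n).
\end{equation}

\begin{claim}\label{claim:envelope}
For every $y\in[0,1]^n$ there are $L\in[0,n]$ and $q\in[0,1]$ with $Lq^{2p}=\sum_iy_i^{2p}$ and $Lh(q)\le\sum_ih(y_i)$.
\end{claim}

Indeed, put $H(s)=h(s^{1/(2p)})=\sum_{l\ge1}a_ls^{l/p}$, where $a_l=\frac1{2l(2l-1)}$. The function $sH''(s)=\sum_la_l\frac lp(\frac lp-1)s^{l/p-1}$ is strictly increasing on $(0,1)$, since each nonzero term is. So $H$ is strictly concave on an initial interval, which may be empty, and strictly convex afterwards. A line lying below the graph therefore touches it in at most one point other than the origin. Hence every point on the graph of the convex envelope of $H$ is a convex combination of the origin and one point $(q^{2p},h(q))$. The claim follows by applying Jensen's inequality to the envelope.

Testing \eqref{eq:Lambda} at $((1-\eps)L,q)$, we deduce that for all $y\in[0,1]^n$,
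$$\Big(\sum_iy_i^{2p}\Big)^m\le\Big(\frac\Lambda{1-\eps}\Big)^m\exp\Big((1-\eps)\,d\sum_ih(y_i)\Big).$$
Combining this with \eqref{eq:Sigma}, \eqref{eq:mgf} and independence gives $\E\Sigma^m\le e^{O(d)}\big((1+\eps)^2\Lambda/(1-\eps)\big)^m$. Since $d=o(m)$, the proof is completed by substituting into \eqref{eq:split} and letting $\eps\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We will use the elementary bound
\begin{equation}\label{eq:Psi}
\Psi-1\le\min\{m/d,\ d^p,\ n,\ md^{p-1}/n\}.
\end{equation}

\paragraph{Upper bound on the order of growth.}
For $1\le k\le p$, apply Corollary~\ref{cor:moments} and the bound $\lambda\le n$ with $k$ in place of $p$. This gives
$$\left\|\frac{\|X_{\le k}\|^2}{n\vee d^k}\right\|_{L_{8m}}\le C\left(1+\frac{d^k}{n\vee d^k}\Big(\frac md\wedge n\Big)\right)\le C\Psi,$$
because $d^k/(n\vee d^k)$ is nondecreasing in $k$. The term $k=0$ in the definition of $Z$ equals one. Hence $\|Z\|_{L_{8m}}\le C\Psi$, and \eqref{eq:up1} gives $\Gamma^{1/m}\le C\Psi$.

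\paragraph{Lower bound on the order of growth.}
If $\Psi<2$, the bound $\Gamma\geq1$ suffices. Otherwise \eqref{eq:Psi} gives $d\le m$ and $n\le m^p$. Put $L=\lceil m/d\rceil\wedge n$. The first $L$ samples coincide with probability $2^{-d(L-1)}\geq2^{-m}$, and in that case
$$\|K\|\ge\frac LD\binom dp\ge p^{-p}(\Psi-1)\ge\tfrac12p^{-p}\Psi.$$
By \eqref{eq:low}, we get $\Gamma\ge m^{-2p}(p^{-p}\Psi/4)^m\geq(c\Psi)^m$. This proves the first part.

\paragraph{Locating the supremum.}
By \eqref{eq:Psi}, we have $\Psi\le1+m^{p/(p+1)}$. This order is reached at $d=\lceil m^{1/(p+1)}\rceil$ and $n=d^p$. By the first part, any $n,d$ that come within a factor of two of the supremum satisfy $\Psi\geq c\,m^{p/(p+1)}$. Then \eqref{eq:Psi} forces
\begin{equation}\label{eq:range}
d\asymp m^{1/(p+1)},\qquad n\asymp d^p.
\end{equation}
In this range Proposition~\ref{prop:high} applies, $\Lambda\asymp d^p$, and $(nd^p)^{1/m}\to1$. We have $\|K\|=N\lambda/D$ when $\F$ consists of the sets of size $p$. We have $Z\le2d^{p-1}+N\lambda/D$ when $\F$ consists of the sets of size at most $p$. So \eqref{eq:up2} and \eqref{eq:low} give, throughout \eqref{eq:range},
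\begin{equation}\label{eq:GammaLambda}
\Gamma^{1/m}=(1+o(1))\,\frac{d^p\Lambda}{p!\,D},
\end{equation}
and $M_\star$ attains this value.

\paragraph{Completing the proof.}
It remains to maximize $d^p\Lambda/D$. Write $a=p/(p+1)$ and $\kappa=\kappa_{p+1}$. For $(L,q)$ as in \eqref{eq:Lambda}, put $E=Ldh(q)\ge\kappa Ldq^{2p+2}$. Since $L\le D$ and $d^p\le D$,
$$\frac{d^p}DLq^{2p}e^{-E/m}\le\frac{d^p}DL^{1-a}\Big(\frac E{\kappa d}\Big)^ae^{-E/m}\le\Big(\frac E\kappa\Big)^ae^{-E/m}\le\Big(\frac{am}{e\kappa}\Big)^a.$$
Conversely, let $q$ attain the minimum defining $\kappa$, and take $d=\lfloor(am/h(q))^{1/(p+1)}\rfloor$ and $L=n=d^p$. Then \eqref{eq:range} holds, the first two inequalities are equalities, and $E=(1+o(1))am$. So the last inequality is asymptotically tight. Together with \eqref{eq:GammaLambda}, this proves the second part. \qed

\section{Sharpening Theorem~\ref{thm:main} in the proportional regime}\label{sec:sharp}
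Throughout this section we assume
\begin{equation}\label{eq:regime}
p\geq2,\qquad m,d\to\infty,\qquad n\ge d^p,\qquad n\Big/\binom dp\to\alpha<\infty.
\end{equation}
Put $\lambda_+=(1+\sqrt\alpha)^2$ and
$$\ell(\theta)=\min_{s\ge\theta,\ s>1}\Big(s+\frac{\alpha s}{s-1}\Big)=\begin{cases}\lambda_+,&\theta\le1+\sqrt\alpha,\\ \theta+\frac{\alpha\theta}{\theta-1},&\theta>1+\sqrt\alpha.\end{cases}$$
For a probability measure $\mu$ on $\{-1,1\}^L$, let $\theta(\mu)$ be the norm of the $L\times L$ matrix with entries $(\E_\mu\sigma_i\sigma_l)^p$. Define $F(0)=\lambda_+$ and
$$F(t)=\sup_\mu\ \ell(\theta(\mu))\,e^{-\KL(\mu)/t}\qquad(t>0).$$
Here and below, $\mu$ ranges over all such measures, for all $L\geq1$.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item {\bf (critical length)} If $m/d\to t\in[0,\infty)$, then $\Gamma_p(m,n,d)^{1/m}\to F(t)/\alpha$. There is $t_c\in(0,\infty)$, depending only on $p$ and $\alpha$, such that $F(t)=\lambda_+$ for $t\le t_c$ and $F(t)>\lambda_+$ for $t>t_c$.
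\item {\bf (long products)} If $m/d\to\infty$, then $\Gamma_p(m,n,d)^{1/m}=(1+o(1))\Lambda/\alpha$, with $\Lambda$ as in \eqref{eq:Lambda}. In particular, if also $m=o(nd)$, then
$$\Gamma_p(m,n,d)^{1/m}=(1+o(1))\,\frac m{e\,\kappa_p\,\alpha\,d}.$$
\end{enumerate}
In both cases $M_\star$ attains the stated value.
\end{theorem}

The critical value is given by the variational formula \eqref{eq:tc} below; we do not have it in closed form.

\paragraph{Reduction and long products.}
Now $D=n$ and $Z=\|X_{\le p}\|^2/n$. If $m/d$ is bounded below, then $(nd^p)^{1/m}\to1$. By \eqref{eq:up2} and \eqref{eq:low}, it then suffices to find the asymptotics of $\|\lambda\|_{L_m}/\alpha$ for both choices of $\F$. So the second part follows from Proposition~\ref{prop:high}. For its last formula, note that $Le^{-Ldh(q)/m}\le m/(edh(q))$, with equality at $L=m/(dh(q))$. When $q$ attains $\kappa_p$ and $m=o(nd)$, this $L$ is at most $n$.

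\paragraph{Fixed moments and the case $t=0$.}
Let $b_k=\sum_\pi\alpha^{|\pi|}$, where $\pi$ runs over the noncrossing partitions of $[k]$, and let $b_0=1$. These are the moments of the free Poisson law \cite[Lecture 12]{NS}. They satisfy $b_k^{1/k}\to\lambda_+$. The decreasing function $\gamma(z)=\sum_{k\geq0}b_kz^{-k-1}$, defined for $z>\lambda_+$, satisfies $\gamma(\ell(\theta))=1/\theta$ for $\theta>1+\sqrt\alpha$. We claim that, for fixed $k$,
\begin{equation}\label{eq:MP}
\E W^k\succeq(b_k-o(1))I.
\end{equation}
The matrix $\E W^k$ is diagonal, by the sign symmetry used in Proposition~\ref{prop:reduce}. A diagonal entry is $N^{-k}$ times a sum over closed walks that alternate between sets and samples, and each walk contributes zero or one. Keep only the walks whose sample indices have a noncrossing equality pattern $\pi$, and whose sets are constant on the blocks of the Kreweras complement of $\pi$. Such a walk uses every matrix entry an even number of times, so it contributes one. There are $n(n-1)\cdots(n-|\pi|+1)N^{k-|\pi|}$ of them, which proves \eqref{eq:MP}.

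By Jensen's inequality and \eqref{eq:MP},
\begin{equation}\label{eq:edge}
\liminf\big(N^{-1}\E\tr W^{m-1}\big)^{1/(m-1)}\geq\lambda_+,\qquad\text{and hence}\qquad\liminf\|\lambda\|_{L_m}\ge\lambda_+.
\end{equation}
In the other direction, fix $L$ and apply Lemma~\ref{lem:barrier} along a fine finite grid of values of $s$. This shows that
\begin{equation}\label{eq:spike}
\E\|B+W\|\le\ell(\|B\|)+o(1),
\end{equation}
uniformly over all $B\succeq0$ of rank and norm at most $L$. If $m=o(d)$, then \eqref{eq:spike} with $B=0$ and Corollary~\ref{cor:moments} give $\|\lambda\|_{L_{8m}}\le\lambda_++o(1)$. The case $t=0$ now follows from \eqref{eq:up1}, the middle bound in \eqref{eq:low}, and \eqref{eq:edge}.

\paragraph{Finite clusters of samples.}
For $z\ge\lambda_+$, set $\mathcal I(z)=\inf\{\KL(\mu):\ell(\theta(\mu))>z\}$. This is finite, since the law of $L$ identical uniform signs has $\theta=L$.

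\begin{claim}\label{claim:tail}
For all $z'>z\geq\lambda_+$, we have $\P(\lambda>z')\le e^{-d\,\mathcal I(z)+o(d)}$ and $\P(\lambda>z)\ge e^{-d\,\mathcal I(z)-o(d)}$.
\end{claim}

\begin{proof}
For $J\subseteq[n]$ of fixed size $L$, let $\mu_J$ be the empirical measure of the $d$ points $(x^{(i)}_a)_{i\in J}\in\{-1,1\}^L$. Let $B_J=\sum_{i\in J}\phi(x^{(i)})\phi(x^{(i)})^\top$. By \eqref{eq:phi}, we have $\|B_J\|=\theta(\mu_J)+O(1/d)$. There are only $e^{o(d)}$ such sets $J$.

\emph{Upper bound.} Choose $\delta>0$ with $\sqrt z+2\delta<\sqrt{z'}$, then $\eps$ with $\delta^2/(25p^2\eps^2)>\mathcal I(z)$, and finally $L$ with $\eta\sqrt L>2+2\sqrt{\mathcal I(z)}$. We discard three events, each of probability at most $e^{-d\,\mathcal I(z)+o(d)}$.

The first is that, for some unit $u$, at least $L$ samples satisfy $g_u(x^{(i)})>\eta$. Let $Y$ be the matrix with rows $\bar x^{(i)}$, for $L$ such samples. Since $\|\T\|_F\le1$, we get $L\eta^2<\sum_ig_u(x^{(i)})^2\le\|Y\|^2$. For a fixed set of $L$ samples, $\E\|YY^\top-I\|_F^2\le L^2/d$, so $\E\|Y\|\le2$ for large $d$. Fact (C) with $\nu=4/d$ and a union bound give the required estimate.

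The second is that $G_J>\sqrt{\ell(\theta(\mu_J))}+2\delta$ for some $J$ of size $L$. Condition on the samples in $J$. By \eqref{eq:spike} and $G_J\le\sqrt\lambda$, the conditional mean of $G_J$ is at most $\sqrt{\ell(\theta(\mu_J))}+\delta$ for large $d$. Lemma~\ref{lem:cutoff} and a union bound give the required estimate.

The third is that $\ell(\theta(\mu_J))>z$ for some $J$ of size $L$. Here (T) and a union bound apply.

Outside these events, let $u$ be a top eigenvector of $W$. Choose $J$ of size $L$ containing all samples with $g_u(x^{(i)})>\eta$. Then $\sqrt\lambda\le G_J\le\sqrt z+2\delta<\sqrt{z'}$.

\emph{Lower bound.} Fix $\mu$ on $\{-1,1\}^L$ with $\ell(\theta(\mu))>z$. Choose $\theta\in(1+\sqrt\alpha,\theta(\mu))$ and $\zeta$ with $z<\zeta<\ell(\theta)$. Put $J=[L]$. By (T), applied to attainable measures converging to $\mu$, we have $\|B_J\|\geq\theta$ with probability at least $e^{-d\,\KL(\mu)-o(d)}$. Condition on such samples. Then $B_J\succeq\theta uu^\top$ for a fixed unit vector $u$, and $W'=W-B_J$ is built from the remaining $n-L$ independent samples.

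Since $\gamma(\zeta)>1/\theta$, \eqref{eq:MP} provides constants $k_0$ and $\delta>0$ such that
$$U=\sum_{k=0}^{k_0}\zeta^{-k-1}u^\top(W')^ku$$
has mean at least $1/\theta+\delta$ for large $d$. As $0\le U\le(k_0+1)n^{k_0}$, the event $U\ge1/\theta$ has probability at least $e^{-o(d)}$. On this event $\lambda\geq\zeta$. Otherwise we would have $\zeta I-W'\succ\theta uu^\top$, and so $U\le u^\top(\zeta I-W')^{-1}u<1/\theta$. Optimizing over $\mu$ proves the claim.
\end{proof}

\paragraph{Completing the proof.}
Let $m/d\to t>0$. The inequality $\E\lambda^m\geq z^m\P(\lambda>z)$, Claim~\ref{claim:tail} and \eqref{eq:edge} give $\liminf\|\lambda\|_{L_m}\ge F(t)$. In particular $F(t)$ is finite, by Corollary~\ref{cor:moments}.

For the converse, the definitions give $e^{-\mathcal I(z)}\le(F(t)/z)^t$ for $z\geq\lambda_+$. Fix $\delta>0$ and put $z_k=(1+\delta)^k\lambda_+$. For each fixed $k\ge1$, Claim~\ref{claim:tail} yields
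$$\E\big[\lambda^m;\ z_k<\lambda\le z_{k+1}\big]\le z_{k+1}^m\,e^{-d\,\mathcal I(z_{k-1})+o(d)}\le\big((1+\delta)^2F(t)\big)^me^{o(d)}.$$
The range $\lambda\le z_1$ contributes at most $((1+\delta)F(t))^m$. The range $\lambda>z_k$ contributes at most $z_k^{-m}\E\lambda^{2m}$, which is at most one for a large fixed $k$, by Corollary~\ref{cor:moments}. Hence $\|\lambda\|_{L_m}\to F(t)$.

Finally, $F(t)=\lambda_+$ exactly when $t\le t_c$, where
\begin{equation}\label{eq:tc}
t_c=\inf_{\mu:\ \theta(\mu)>1+\sqrt\alpha}\ \frac{\KL(\mu)}{\log\big(\ell(\theta(\mu))/\lambda_+\big)}<\infty.
\end{equation}
To see that $t_c>0$, write $\theta=\theta(\mu)$ and $Q=\E_\mu\sigma\sigma^\top$, and let $v$ be a unit top eigenvector of $Q$. The Schur product theorem gives $\theta\le\|Q\|$. Under the uniform measure, $\E e^{\beta\langle v,\sigma\rangle^2}\le(1-2\beta)^{-1/2}$ for $0\le\beta<\frac12$. The Gibbs variational inequality with $\beta=\frac12(1-1/\theta)$ therefore gives $\KL(\mu)\ge\frac12(\theta-1-\log\theta)$. The ratio of this bound to $\log(\ell(\theta)/\lambda_+)$ is positive and continuous on $(1+\sqrt\alpha,\infty)$, and it tends to infinity at both ends. So $t_c>0$. \qed

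\appendix
\section{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
Choose $1/s<\beta<\beta'<1$ and $\tau>0$ such that $c_0:=\frac{1+\tau}{1-\beta'}\le\frac s{s-1}+\frac\eps2$. We start from $V=B$ and $b=s$, and add the terms $\phi\phi^\top$ of $W$ to $V$ one at a time. Along the way we raise the barrier $b$, so that $b>\|V\|$ always holds and the potential
$$\Phi=N^{-1}\tr R,\qquad R=(bI-V)^{-1},$$
never increases. Initially $\Phi\le1/s+L/(\eps N)\le\beta$, provided $d$ is large.

Before each new sample, raise $b$ if necessary until $N^{-1}\tr R^2\le1/\eps$. During these moves $\Phi$ decreases at rate $N^{-1}\tr R^2\geq1/\eps$. Since $\Phi$ stays in $(0,1)$ and never increases, their total length over the whole process is at most $\eps$.

Now draw the next vector $\phi$, and put $\Delta=c_0\,\phi^\top R^2\phi/\tr R^2$. Its conditional mean is $c_0/N$. Call the step \emph{good} if $\phi^\top R\phi\le\beta'$ and $\Delta\|R\|\le\tau$. In a good step we raise $b$ by $\Delta$. The matrix $R_\Delta=((b+\Delta)I-V)^{-1}$ commutes with $R$ and satisfies $R/(1+\tau)\preceq R_\Delta\preceq R$. In particular $\phi^\top R_\Delta\phi<1$, so the new barrier lies above the spectrum of $V+\phi\phi^\top$. By the Sherman--Morrison formula, $N\Phi$ changes by
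$$\frac{\phi^\top R_\Delta^2\phi}{1-\phi^\top R_\Delta\phi}-\Delta\tr(RR_\Delta)\le\frac{\phi^\top R^2\phi}{1-\beta'}-\frac{\Delta\tr R^2}{1+\tau}=0.$$
In any other step we raise $b$ by one. This also preserves both properties, because $\phi\phi^\top\preceq I$.

It remains to bound the conditional probability that a step is not good. The polynomial $\psi(x)=\phi(x)^\top R\phi(x)$ has degree at most $2p$ and mean $\Phi\le\beta$. By convexity,
$$\psi(x)-\psi(x^{\oplus a})\le2\langle R\phi(x),\phi(x)-\phi(x^{\oplus a})\rangle.$$
The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, together with \eqref{eq:grad} for $u=R\phi(x)$, gives
$$\operatorname{Var}\psi\le\E\sum_a\big(\psi(x)-\psi(x^{\oplus a})\big)_+^2\le\frac{16p^2}d\cdot\frac{\tr R^2}N\le\frac{16p^2}{\eps d}.$$
By (B) with $r=2p+2$ and Markov's inequality, $\P(\psi>\beta')=O(d^{-p-1})$. Next, $\Delta$ is a sum of squares of polynomials of degree at most $p$. So (B) and the triangle inequality give $\|\Delta\|_{L_{2p+2}}=O(1/N)$. Since $\|R\|\le\sqrt{N/\eps}$, we get $\P(\Delta\|R\|>\tau)=O(N^{-p-1})$.

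Both probabilities are $o(1/N)$, uniformly over the past. Each sample therefore raises $b$ by at most $(c_0+\eps/2)/N$ in expectation, when $d$ is large. The final barrier exceeds $\|B+W\|$, and its expectation is at most $s+\eps+\frac nN\big(\frac s{s-1}+\eps\big)$. \qed

\end{document}
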